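\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath}
\usepackage{hyperref,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\renewenvironment{proof}[1][Proof]{\noindent\textbf{#1: }}{$\Box$\bigskip}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On Reductions from a Biased Measure to the Uniform Measure that Keep the Fourier Levels Apart}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coordinatewise reduction from the biased measure $\mu_p$ to the uniform measure replaces each biased bit by a function of uniform bits. For dyadic $p\le 1/4$, we determine up to constant factors how many Fourier levels a monotone reduction of this kind can keep apart. The standard reduction studied by Keller achieves $\Theta(\log(1/p))$ levels, and the optimum is $\Theta(1/p)$. The main step is a tight lower bound on the spread of the spectrum of a monotone Boolean function. In particular, for every $k\ge 3/2$, a balanced monotone function on the uniform cube has a constant fraction of its variance outside the levels $[(1-c)k,(1+c)k]$, where $c>0$ is universal.
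\end{abstract}

\section{Introduction}

\begin{definition}
Let $\mu_p$ be the measure on $\{0,1\}^n$ whose coordinates are independent with mean $p$. A \emph{reduction} is a map $H:\{0,1\}^N\to\{0,1\}^n$ that takes the uniform measure to $\mu_p$.\footnote{Such a map exists only for dyadic $p$. Throughout, $\log$ is to base 2, and $c,C$ are positive universal constants whose values may change between occurrences.} It is \emph{monotone} if it preserves the coordinatewise order. A \emph{gadget} is a function $h:\{0,1\}^m\to\{0,1\}$ with mean $p$ under the uniform measure. It defines, for every $n$, the \emph{coordinatewise} reduction
\[
H(y^1,\ldots,y^n)=(h(y^1),\ldots,h(y^n)).
\]
\end{definition}
A reduction lets one study a function $f$ under $\mu_p$ by applying theorems on the uniform measure to $g=f\circ H$. Monotone reductions are of special interest, because many of these theorems require $g$ to be monotone. The \emph{standard gadget}~\cite{BKKKL,FK} for $p=t/2^m$ reads its input as an $m$-digit binary number and accepts the $t$ largest values.

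Write the Fourier-Walsh expansion of $f$ as $\sum_S\hat f(S)u_S$, where $u_S(x)=\prod_{i\in S}\frac{p-x_i}{\sqrt{p(1-p)}}$, and put
\[
W^{=d}(f)=\sum_{|S|=d}\hat f(S)^2,\qquad W^{>a}(f)=\sum_{|S|>a}\hat f(S)^2,\qquad T_\rho f=\sum_S\rho^{|S|}\hat f(S)u_S .
\]
For $g$ and $h$, the same notation refers to the uniform measure. A coordinatewise reduction multiplies $\sum_S|S|\hat f(S)^2$ by a factor that depends only on the gadget (see Lemma~\ref{Lem:Comp}). We call this factor the \emph{cost} of the gadget. Friedgut and Kalai~\cite{FK} showed that the standard gadget has cost $O(\log(1/p))$.

\medskip

Keller~\cite{Keller} proved that for $p\le1/2$ the standard reduction satisfies
\[
W^{=d}(g)\ge\Big(\frac{p\lfloor\log(1/p)\rfloor}{1-p}\Big)^dW^{=d}(f).
\]
As his main open question he asked for effective bounds in the other direction, in order to transfer theorems on Fourier tails~\cite{Bourgain,DFKO}. The best one could hope for is a two-sided comparison, in which a tail of $f$ can be read off as a tail of $g$.

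\begin{definition}
A gadget \emph{separates at level $d$} if there is a number $a$ such that for all $n$ and all $f:\{0,1\}^n\to\mathbb{R}$,
\[
\big|W^{>a}(f\circ H)-W^{>d}(f)\big|\le\tfrac1{100}\|f\|_2^2 .
\]
\end{definition}

We show how far such a comparison extends, for the standard gadget and for any monotone replacement of it.

\begin{theorem}\label{Thm:Sep}
Let $p\le1/4$ be dyadic, and let $d\ge1$ be an integer.
\begin{enumerate}
\item[(a)] The standard gadget separates at level $d$ if $d\le c\log(1/p)$, and does not if $d\ge C\log(1/p)$.
\item[(b)] If $d\le c/p$, then some monotone gadget of cost at most $C(d+\log(1/p))$ separates at each of the levels $1,\ldots,d$.
\item[(c)] Every gadget that separates at level $d$ has cost at least $c(\min\{d,1/p\}+\log(1/p))$.
\item[(d)] If $d\ge C/p$, then no monotone gadget separates at level $d$, whatever its cost.
\end{enumerate}
\end{theorem}

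Monotonicity is essential in~(d). For $p=2^{-m}$, the indicator of the Hamming code is a gadget of cost $1/(2p)$ that separates at every level with no error. For these $p$, part~(c) is therefore tight for all $d$.

\medskip

The lower bounds come from a theorem on a single Boolean function. For a real $k\ge1$, we measure the \emph{spread} of the spectrum of $f$ around level $k$ by
\[
\Delta_k(f)=\sum_{S\ne\emptyset}\min\Big\{1,\Big(\frac{|S|}{k}-1\Big)^2\Big\}\hat f(S)^2 .
\]
Because of the truncation, a negligible weight on remote levels cannot make the spread large.

\begin{theorem}\label{Thm:Spread}
Let $f:\{0,1\}^N\to\{0,1\}$ have mean $\alpha\in(0,1/2]$ under the uniform measure, and let $k\ge1$.
\begin{enumerate}
\item[(a)] We have $\Delta_k(f)+\alpha^2\ge c\alpha/k$.
\item[(b)] If $f$ is monotone and $k(1-\alpha)\ge3/4$, then
\[
\Delta_k(f)\ge c\,\alpha\Big(\frac1k+\alpha\Big).
\]
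\end{enumerate}
For every dyadic $\alpha\le1/4$ and every $k\ge\log(1/\alpha)$, the bound in~(b) is attained up to a constant factor.
\end{theorem}

The levels in $[(1-\eta)k,(1+\eta)k]$ contribute at most $\eta^2\alpha$ to $\Delta_k(f)$. Hence, for $k\ge3/2$, a balanced monotone function has a constant fraction of its variance outside $[(1-c)k,(1+c)k]$, regardless of $k$ and $N$. Parity shows that this fails without monotonicity, and a dictatorship shows that it fails for $k=1$.

\medskip

We give two further applications. The first concerns all reductions, coordinatewise or not, and asks how well they can simulate biased noise by uniform noise. Let
\[
\mathrm{err}_k(H)=\sup_{0\le\rho\le1}\ \sup_{\|f\|_2=1}\big\|T_\rho(f\circ H)-(T_{\rho^k}f)\circ H\big\|_2^2 .
\]

\begin{proposition}\label{Prop:Noise}
Let $p\le1/4$ be dyadic, and let $n\ge1$ and $k\ge1$. Every monotone reduction has $\mathrm{err}_k(H)\ge c(1/k+p)$. If $k\le c/p$, then every reduction has $\mathrm{err}_k(H)\ge c/k$. If $k\ge\log(1/p)$, then some monotone reduction has $\mathrm{err}_k(H)\le C(1/k+p)$.
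\end{proposition}

The second uses the improved gadget to carry the monotone bound over to biased measures, with a constant independent of the bias.

\begin{proposition}\label{Prop:Biased}
Let $0<p\le1/4$, and let $f:\{0,1\}^n\to\{0,1\}$ be monotone, with mean $\alpha$ under $\mu_p$. If $Cp\le\alpha\le1/2$, then its expansion w.r.t.\ $\mu_p$ satisfies $\Delta_k(f)\ge c\alpha^2$ for all $k\ge1$.
\end{proposition}

Section~\ref{Sec:Spread} contains the proof of Theorem~\ref{Thm:Spread} and the constructions. In Section~\ref{Sec:App} we deduce Theorem~\ref{Thm:Sep} and the two propositions. Earlier work and open problems are discussed in Section~\ref{Sec:Disc}.

\section{The Spread of the Spectrum}\label{Sec:Spread}

In this section the measure is uniform. We write $x^i$ for the point $x$ with coordinate $i$ flipped, and $x^{ij}$ for $(x^i)^j$. The derivative $D_i\varphi(x)$ is the value of $\varphi$ when $x_i$ is set to $1$, minus its value when $x_i$ is set to $0$. We put $D_S=\prod_{i\in S}D_i$.

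\subsection{Lower Bounds}

Let $f,\alpha,k$ be as in Theorem~\ref{Thm:Spread}, and let $\Delta=\Delta_k(f)$. A small value of $\Delta$ gives little control over the edge boundary of $f$, which a tiny perturbation can change completely. We therefore work only with those boundary edges that survive smoothing.

\subsubsection{Sharp edges}

Let $\theta=3/4$, $\rho=\theta^{1/k}$ and $F=T_\rho f$, so that $0\le F\le1$. Define functions $r$ and $r_1$ by
\begin{equation}\label{Eq:r}
F=\frac34f+\frac\alpha4+r,\qquad\qquad \frac1k\sum_S|S|\hat F(S)u_S=\frac34(f-\alpha)+r_1 .
\end{equation}
Both have mean zero. Their coefficients at $S\neq\emptyset$ are $(\theta^t-\theta)\hat f(S)$ and $(t\theta^t-\theta)\hat f(S)$, where $t=|S|/k$. For $t\ge0$, both multipliers are $1$-Lipschitz, are at most $1$ in absolute value, and vanish at $t=1$. Hence
\begin{equation}\label{Eq:Norms}
\|r\|_2\le\sqrt\Delta,\qquad\|r_1\|_2\le\sqrt\Delta,\qquad\|(1-f)F\|_2\le\alpha+\sqrt\Delta .
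\end{equation}

The next lemma is a form of the standard reverse Poincar\'e inequality.

\begin{lemma}\label{Lem:RP}
At every point of the cube,
\begin{equation}\label{Eq:RP}
\sum_i(D_iF)^2\le7kF\qquad\mbox{and}\qquad\sum_{i<j}(D_iD_jF)^2\le49k^2F .
\end{equation}
If $f$ is monotone, then for every coordinate $l$ we also have $D_lF\ge0$ and
\begin{equation}\label{Eq:RPmon}
\sum_j(D_jD_lF)^2\le7k\,D_lF .
\end{equation}
\end{lemma}

\begin{proof}
Fix $x$, and obtain $Y$ by flipping each coordinate of $x$ independently with probability $(1-\rho)/2$. Then $T_\rho\varphi(x)=\E\varphi(Y)$ for any $\varphi$, and $\mathrm{Var}(Y_i)=(1-\rho^2)/4$. By multilinearity,
\[
\varphi(Y)=\sum_ST_\rho D_S\varphi(x)\prod_{i\in S}(Y_i-\E Y_i).
\]
The summands are orthogonal, and $D_ST_\rho=\rho^{|S|}T_\rho D_S$. So if $\varphi$ takes values in $\{0,1\}$, then
\[
T_\rho\varphi(x)=\E\varphi(Y)^2=\sum_S\Big(\frac{\rho^{-2}-1}4\Big)^{|S|}(D_ST_\rho\varphi(x))^2 .
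\]
Here $(\rho^{-2}-1)/4\ge\ln(4/3)/(2k)\ge1/(7k)$. Taking $\varphi=f$ gives~(\ref{Eq:RP}). If $f$ is monotone, then $D_lf$ also takes values in $\{0,1\}$, and $D_lF=\rho T_\rho D_lf\ge0$. Taking $\varphi=D_lf$ and multiplying by $\rho^2$ gives~(\ref{Eq:RPmon}).
\end{proof}

Call a point \emph{good} if $|r|\le0.01$ there. The set $B$ of the remaining points has measure $\mu(B)\le10^4\Delta$. If $x,y$ are any two good points with $f(x)=1$ and $f(y)=0$, then by~(\ref{Eq:r}),
\begin{equation}\label{Eq:Gap}
0.73\le F(x)-F(y)\le0.77,\qquad F(x)\ge0.74,\qquad F(y)\le0.14 .
\end{equation}
Call an edge of the cube \emph{sharp} if its endpoints are good and $f$ differs on them. Let $P(x)$ be the set of directions of the sharp edges at $x$, and let $s(x)=|P(x)|$. By~(\ref{Eq:RP}) and~(\ref{Eq:Gap}),
\begin{equation}\label{Eq:s}
s(x)\le14kF(x)\le14k .
\end{equation}
Let $\mathcal E=\E[fs]=\E[(1-f)s]$. This is the number of sharp edges divided by $2^N$.

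\begin{lemma}\label{Lem:Edges}
There is a universal $c_0\in(0,1]$ such that if $\Delta\le c_0\alpha$, then $\mathcal E\ge1.9\,k\alpha(1-\alpha)$.
\end{lemma}

\begin{proof}
Let $\Phi$ equal $0$ on $(-\infty,\alpha/4+0.01]$, equal $1$ on $[\alpha/4+0.74,\infty)$, and be linear in between. Then $\Phi$ is $2$-Lipschitz, and $V=\Phi\circ F$ agrees with $f$ outside $B$. We estimate in two ways the quantity
\[
\Lambda=\sum_S|S|\hat V(S)\hat F(S)=2^{-N-1}\sum_{\text{edges }\{x,y\}}(V(x)-V(y))(F(x)-F(y)).
\]
A sharp edge contributes at most $0.77$ to the last sum, and any other edge with two good endpoints contributes $0$. The edges at a point $x\in B$ together contribute at most $2\sum_i(D_iF(x))^2\le14k$. Thus
\[
2\Lambda\le0.77\,\mathcal E+14k\mu(B).
\]
On the other hand, by~(\ref{Eq:r}), (\ref{Eq:Norms}) and the Cauchy-Schwarz inequality,
\[
\frac\Lambda k=\frac34\E[V(f-\alpha)]+\E[Vr_1]\ge\frac34\alpha(1-\alpha)-\mu(B)-\sqrt{(\alpha+\mu(B))\Delta}.
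\]
Since $\mu(B)\le10^4c_0\alpha$, we obtain $\mathcal E\ge\frac{1.5}{0.77}k\alpha(1-\alpha)-C\sqrt{c_0}\,k\alpha$. As $1.5/0.77>1.9$ and $1-\alpha\ge1/2$, the lemma holds for $c_0$ small enough.
\end{proof}

\subsubsection{General functions}

\begin{proof}[Proof of Theorem~\ref{Thm:Spread}(a)]
We may assume that $\Delta\le c_0\alpha$. By~(\ref{Eq:s}) and~(\ref{Eq:Norms}),
\begin{equation}\label{Eq:Q}
Q:=\E[(1-f)s^2]\le Ck^2(\alpha^2+\Delta).
\end{equation}
Since $s$ is integer-valued, $Q\ge\mathcal E$. By Lemma~\ref{Lem:Edges}, $\mathcal E\ge0.95k\alpha$, and the assertion follows.
\end{proof}

\subsubsection{Monotone functions}

We count triples of sharp edges in two ways. Monotonicity and~(\ref{Eq:RPmon}) let us charge the triples to increments of $F$ along edges on which $f$ is constant. Such increments are increments of the small function $r$.

\medskip

\begin{proof}[Proof of Theorem~\ref{Thm:Spread}(b)]
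In view of part~(a), it suffices to prove that $\Delta\ge c\alpha^2$. We may thus assume that $\Delta\le c_0\alpha^2$. Then Lemma~\ref{Lem:Edges} applies, and by~(\ref{Eq:Norms}) and~(\ref{Eq:Q}),
\begin{equation}\label{Eq:Small}
\|(1-f)F\|_2\le2\alpha,\qquad Q\le Ck^2\alpha^2 .
\end{equation}
A \emph{configuration} is a tuple $(y,i,j,l)$ such that
\[
f(y)=0,\qquad i,j\in P(y),\qquad l\in P(y^i)\setminus\{i\}.
\]
We allow $i=j$. Let $\Gamma$ be the number of configurations divided by $2^N$.

\medskip

\noindent\emph{Step 1: There are many configurations.} Put $\kappa=k(1-\alpha)$, so that $\kappa\ge3/4$ and $\kappa\ge k/2$. Call a sharp edge \emph{rich} if its endpoint $x$ with $f(x)=1$ has $s(x)>1.5\kappa$. In that case $s(x)\ge2$, and so $s(x)-1\ge s(x)/2\ge3k/8$. At most $1.5\kappa\alpha2^N$ sharp edges are not rich. By Lemma~\ref{Lem:Edges}, at least $0.4\kappa\alpha2^N\ge(k\alpha/5)2^N$ are rich.

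Let $s'(y)$ be the number of rich edges at $y$ if $f(y)=0$, and let $s'(y)=0$ otherwise. Counting only the configurations in which both edges at $y$ are rich, we get
\begin{equation}\label{Eq:GammaLow}
\Gamma\ge\frac{3k}8\,\E[(s')^2]\ge\frac{3k}8(\E s')^2\ge\frac{k^3\alpha^2}{100}.
\end{equation}

\noindent\emph{Step 2: A dichotomy.} Take a configuration, and let $x=y^i$. We claim that
\begin{equation}\label{Eq:Dich}
D_lF(y^j)\ge\tfrac13,\qquad\mbox{or}\qquad j\ne i\ \mbox{ and }\ D_jF(x^l)\ge\tfrac13 .
\end{equation}
By monotonicity, $y_i=y_j=0$ and $y_l=x_l=1$. In particular, $l\ne j$. If $j=i$, then $D_lF(y^j)=F(x)-F(x^l)\ge0.73$. If $j\neq i$, then
\[
D_lF(y^j)+D_jF(x^l)=\big(F(y^j)-F(x^l)\big)+\big(F(x^{jl})-F(y^{jl})\big).
\]
The first bracket is at least $0.73$ by~(\ref{Eq:Gap}). The second is nonnegative, since $x^{jl}\ge y^{jl}$ and $F$ is monotone. This proves~(\ref{Eq:Dich}).

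\medskip

\noindent\emph{Step 3: Charging.} For every point $z$ and every coordinate $a$,
\begin{equation}\label{Eq:Charge}
\big|\{b\in P(z):D_aF(z^b)\ge\tfrac13\}\big|\le252k\,D_aF(z).
\end{equation}
If $D_aF(z)\ge1/6$, this follows from~(\ref{Eq:s}). Otherwise, each $b$ counted on the left has $|D_bD_aF(z)|\ge1/6$, and it follows from~(\ref{Eq:RPmon}).

Let $\mathcal A$ be the set of triples $(x,i,l)$ where $f(x)=1$ and $i,l\in P(x)$ are distinct. Let $\mathcal O$ be the set of triples $(y,i,j)$ where $f(y)=0$ and $i,j\in P(y)$ are distinct. On the corresponding squares of the cube, $f$ is an AND and an OR, respectively.

For configurations satisfying the first alternative in~(\ref{Eq:Dich}), we fix $(y,i,l)$ and count the possible $j$ using~(\ref{Eq:Charge}) with $(z,a)=(y,l)$. For the second alternative, we fix $(y,i,j)$ and count the possible $l$ using~(\ref{Eq:Charge}) with $(z,a)=(y^i,j)$. This gives
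\begin{equation}\label{Eq:GammaUp}
\Gamma\le252k\cdot2^{-N}\Big(\sum_{(x,i,l)\in\mathcal A}D_lF(x^i)+\sum_{(y,i,j)\in\mathcal O}D_jF(y^i)\Big).
\end{equation}
By monotonicity, $f(x^i)=f(x^{il})=0$ in the first sum, and $f(y^i)=f(y^{ij})=1$ in the second. So by~(\ref{Eq:r}),
\[
D_lF(x^i)=r(x^i)-r(x^{il}),\qquad D_jF(y^i)=r(y^{ij})-r(y^i).
\]
Let $m_1(z)$ and $m_2(z)$ be the numbers of triples in $\mathcal A$ with $x^i=z$ and with $x^{il}=z$, respectively. Let $m_3(z)$ and $m_4(z)$ be the numbers of triples in $\mathcal O$ with $y^i=z$ and with $y^{ij}=z$. By the Cauchy-Schwarz inequality, (\ref{Eq:GammaUp}) implies
\begin{equation}\label{Eq:GammaUp2}
\Gamma\le252k\sqrt\Delta\,\big(\|m_1\|_2+\|m_2\|_2+\|m_3\|_2+\|m_4\|_2\big).
\end{equation}

\noindent\emph{Step 4: The multiplicities.} The functions $m_1$ and $m_2$ vanish where $f=1$. By~(\ref{Eq:s}), $m_1(z)\le14k\,s(z)\le Ck^2F(z)$. A triple counted by $m_2(z)$ is determined by $(i,l)$, and by~(\ref{Eq:Gap}) it satisfies
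\[
D_iD_lF(z)=\big(F(x)-F(x^i)\big)-F(x^l)+F(z)\ge0.73-0.14=0.59.
\]
So $m_2(z)\le Ck^2F(z)$ by~(\ref{Eq:RP}). Now~(\ref{Eq:Small}) gives $\|m_1\|_2,\|m_2\|_2\le Ck^2\alpha$.

Next, $m_3\le(14k)^2$ by~(\ref{Eq:s}). A triple counted by $m_4(z)$ is determined by $(i,j)$, and it satisfies
\[
-D_iD_jF(z)=\big(F(y^i)-F(y)\big)+F(y^j)-F(z)\ge0.73+0.74-1=0.47.
\]
So $m_4\le Ck^2$ by~(\ref{Eq:RP}). Moreover, $\E m_3=\E m_4=2^{-N}|\mathcal O|\le Q$. Hence $\|m_3\|_2^2,\|m_4\|_2^2\le Ck^2Q\le Ck^4\alpha^2$.

Substituting the four bounds in~(\ref{Eq:GammaUp2}) gives $\Gamma\le Ck^3\alpha\sqrt\Delta$. Together with~(\ref{Eq:GammaLow}), this yields $\sqrt\Delta\ge c\alpha$.
\end{proof}

\subsection{Gadgets with a Small Spread}

To a gadget $h$ we attach a random positive integer $X$, with
\[
\Pr[X=j]=\frac{W^{=j}(h)}{p(1-p)}\qquad(j\ge1).
\]
The applications require a bound on a quantity slightly larger than the normalized spread. Let
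\[
\omega(t)=\min\{(t-1)^2,|t-1|\},\qquad\delta_k(h)=\E\,\omega(X/k).
\]
Clearly, $\Delta_k(h)\le p\,\delta_k(h)$.

For $\varphi$ with values in $\{0,1\}$, let $I(\varphi)=\sum_i\Pr[\varphi(x)\ne\varphi(x^i)]=4\sum_S|S|\hat\varphi(S)^2$ be the sum of its influences. A \emph{comparison function} $L$ accepts the inputs whose binary value is at least a given integer. It is monotone, and it satisfies $I(L)\le2$, because the $j$-th most significant digit can be pivotal only if the preceding $j-1$ digits agree with those of the threshold.

\subsubsection{The standard gadget}

\begin{proposition}\label{Prop:Std}
Let $p\le1/4$ be dyadic, and let $k=\lfloor\log(1/p)\rfloor/2$. The standard gadget satisfies $\delta_k(h)\le4/k$.
\end{proposition}

\begin{proof}
Let $\ell=2k$. The gadget is the product of the AND of the first $\ell$ digits and a comparison function $L$ of the other digits, where $\E L=2^\ell p>1/2$. If $S$ and $S'$ are subsets of these two groups of digits, then $\hat h(S\cup S')^2=4^{-\ell}\hat L(S')^2$. For real $a$ and $b\ge0$ we have $\omega(1+a+b)\le2a^2+2b$, as one sees by considering $b\le1$ and $b>1$ separately. Taking $a=|S|/k-1$ and $b=|S'|/k$, and summing over $S,S'$, we get
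\[
p(1-p)\delta_k(h)\le2p\cdot\frac{\ell/4}{k^2}+2\cdot2^{-\ell}\cdot\frac{I(L)}{4k}\le\frac{3p}k .
\]
Since $1-p\ge3/4$, the assertion follows.
\end{proof}

\subsubsection{An optimal monotone gadget}

We use the tribes function of Ben-Or and Linial~\cite{BL}, corrected so that its mean is exactly $p$. This also proves the tightness claim in Theorem~\ref{Thm:Spread}.

\begin{proposition}\label{Prop:Tribes}
For every dyadic $p\le1/4$ and every $k\ge\log(1/p)$, there is a monotone gadget with $\delta_k(h)\le C(1/k+p)$.
\end{proposition}

\begin{proof}
Let $w=\lceil2k\rceil\le3k$ and $\beta=2^{-w}$, so that $\beta\le p2^{-k}\le p/k$. Let $M$ be the largest integer with $1-(1-\beta)^M\le p$. Then $M\beta\le-\ln(1-p)\le2p$. Let $G(y)$ be the OR of $M$ ANDs, taken on disjoint blocks of $w$ variables. Set
\[
h(y,y',z)=G(y)\vee\big(A(z)\wedge L(y,y')\big),
\]
where $A$ is the AND of $w$ new variables and $L$ is a comparison function. The number of auxiliary variables $y'$ is chosen so that $2^mp$ is an integer, where $m$ is the total number of variables. Lowering the threshold of $L$ by one adds at most one point to $h^{-1}(1)$. The mean of $h$ is at most $p$ when $L\equiv0$, and exceeds $p$ when $L\equiv1$. So some threshold gives $\E h=p$.

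If $S$ meets exactly $j\ge1$ blocks, then $\hat G(S)^2\le\beta^{2j}$ and $|S|\le3jk$. There are at most $\binom Mj\beta^{-j}$ such sets. Also, $\E(\mathrm{Bin}(w,1/2)-k)^2\le(w+1)/4\le k$. Treating $j=1$ and $j\ge2$ separately, we obtain
\[
\sum_{S\ne\emptyset}\Big(\frac{|S|}k-1\Big)^2\hat G(S)^2\le\frac{M\beta}k+\sum_{j\ge2}9j^2\frac{(M\beta)^j}{j!}\le Cp\Big(\frac1k+p\Big).
\]
The correction $R=h-G=A\cdot L\cdot(1-G)$ takes values in $\{0,1\}$, and $\E R\le\beta$. Since $I(G)\le2wM\beta\le w$, we have $I(R)\le\beta(2w+I(L)+I(G))\le C\beta k$. As $\omega(t)\le1+t$ for $t\ge0$,
\[
\sum_S\omega(|S|/k)\hat R(S)^2\le\E R+\frac{I(R)}{4k}\le C\beta\le\frac{Cp}k .
\]
The proposition now follows from $\hat h(S)^2\le2\hat G(S)^2+2\hat R(S)^2$.
\end{proof}

\subsubsection{The Hamming gadget}\label{Sec:Hamming}

The following example is classical. Let $p=2^{-m}$, index the coordinates by the nonzero vectors $v\in\mathbb F_2^m$, and let $h(y)=1$ if and only if $\sum_vy_vv=0$. Then
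\[
h=2^{-m}\sum_{a\in\mathbb F_2^m}u_{S_a},\qquad S_a=\{v:\langle a,v\rangle=1\}.
\]
Since $|S_a|=2^{m-1}$ for all $a\ne0$, the variable $X$ is the constant $1/(2p)$.

\section{Applications}\label{Sec:App}

From now on, $f$ is considered under $\mu_p$ and $g=f\circ H$ under the uniform measure. Given a gadget $h$, let $X_1,X_2,\ldots$ be independent copies of $X$, and let $Z_d=X_1+\cdots+X_d$. We use the usual formula for the spectrum of a composition; compare~\cite[Proposition~2.2]{Keller} and~\cite[Lemma~2.3]{KMS}.

\begin{lemma}\label{Lem:Comp}
For a coordinatewise reduction, the functions $u_S\circ H$ have pairwise disjoint Fourier supports, and $W^{=j}(u_S\circ H)=\Pr[Z_{|S|}=j]$. Consequently,
\begin{equation}\label{Eq:Comp}
W^{=j}(g)=\sum_{d\ge0}W^{=d}(f)\Pr[Z_d=j],
\end{equation}
and the cost of $h$ is $\E X=I(h)/(4p(1-p))$.
\end{lemma}

\begin{proof}
The function $u_S\circ H$ is a product of copies of $(p-h)/\sqrt{p(1-p)}$, one on each block indexed by $S$. Each factor has mean zero and has weight $\Pr[X=j]$ on level $j$. So every set in the Fourier support of the product meets exactly the blocks indexed by $S$, and the level weights of the factors are convolved.
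\end{proof}

In particular, the Hamming gadget moves the whole weight of level $d$ to level $d/(2p)$. The next lemma is an approximate version of this for any gadget with a small $\delta_k(h)$.

\begin{lemma}\label{Lem:Sums}
Let $\delta=\delta_k(h)$. The cost of $h$ is at most $k(1+\sqrt\delta+\delta)$, and for every $d\ge1$,
\begin{equation}\label{Eq:LLN}
\E\min\Big\{1,\Big(\frac{Z_d}{kd}-1\Big)^2\Big\}\le2\delta .
\end{equation}
If $\delta\le1/4$, then there is $k'\in[k/2,3k/2]$ such that for all $f$ and all $d\ge1$,
\begin{equation}\label{Eq:TwoSided}
\big|W^{>(d+1/2)k'}(g)-W^{>d}(f)\big|\le34\,d\,\delta\,\|f\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $X_i/k-1=\xi_i+\zeta_i$, where $\zeta_i=(X_i/k-1)1_{\{X_i>2k\}}\ge0$. Then $\E\xi_1^2+\E\zeta_1=\delta$, which gives the bound on the cost. Let $\bar\xi$ and $\bar\zeta$ be the averages over $i\le d$. Inequality~(\ref{Eq:LLN}) follows from $\min\{1,(\bar\xi+\bar\zeta)^2\}\le2\bar\xi^2+2\bar\zeta$ and $\E\bar\xi^2\le\E\xi_1^2$.

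Now assume that $\delta\le1/4$, and set $k'=k(1+\E\xi_1)\in[k/2,3k/2]$. We have $\Pr[\zeta_i\ne0]\le\delta$. If $\zeta_1,\ldots,\zeta_d$ all vanish, then $Z_d-k'd=k\sum_{i\le d}(\xi_i-\E\xi_i)$. By Chebyshev's inequality,
\[
\Pr\big[|Z_d-k'd|\ge k'/2\big]\le d\delta+16d\delta=17d\delta .
\]
Put $a=(d+1/2)k'$. As $Z_j$ increases with $j$, we get $\Pr[Z_j>a]\le17d\delta$ for $j\le d$, and $\Pr[Z_j\le a]\le17(d+1)\delta$ for $j\ge d+1$. Now~(\ref{Eq:TwoSided}) follows from~(\ref{Eq:Comp}).
\end{proof}

\subsection{Separation of Levels}

Conversely, separation at a single high level forces a small spread. We prove this by Esseen's method for concentration functions~\cite{Esseen}.

\begin{lemma}\label{Lem:Converse}
Suppose that $h$ separates at level $d\ge1$, and let $k$ be a median of $X$. Then $\Delta_k(h)\le7p/d$.
\end{lemma}

\begin{proof}
Applying the definition to $f=u_S$ with $|S|=d$ and with $|S|=d+1$, we get $\Pr[Z_d>a]\le0.01$ and $\Pr[Z_{d+1}\le a]\le0.01$. Since $\Pr[X_{d+1}\le k]\ge1/2$, the second inequality gives $\Pr[Z_d\le a-k]\le0.02$. So $Z_d\in(a-k,a]$ with probability at least $0.97$.

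Let $\phi(t)=\E e^{itX}$. For $0\le t\le1/k$,
\[
|\phi(t)|^d\ge\E\cos\big(t(Z_d-a+k/2)\big)\ge0.97\cos(1/2)-0.03>0.8 .
\]
Therefore,
\[
\E\big[1-\cos(t(X_1-X_2))\big]=1-|\phi(t)|^2\le-\ln|\phi(t)|^2\le\frac1{2d}.
\]
Average over $t\in[0,1/k]$, and use $1-\frac{\sin v}v\ge\frac17\min\{1,v^2\}$. This gives
\[
\E\min\{1,(X_1-X_2)^2/k^2\}\le\frac7{2d}.
\]
As $k$ is a median, for each value of $X_1$ we have $|X_1-X_2|\ge|X_1-k|$ with probability at least $1/2$. Hence $\E\min\{1,(X/k-1)^2\}\le7/d$, and we multiply by $p(1-p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Sep}]
By~(\ref{Eq:TwoSided}), a gadget with $\delta_k(h)\le1/(3400d)$ separates at the levels $1,\ldots,d$. Thus Proposition~\ref{Prop:Std} gives the first half of~(a). Proposition~\ref{Prop:Tribes}, applied with $k=Cd+\log(1/p)$, gives~(b), since the cost is at most $2k$ by Lemma~\ref{Lem:Sums}.

Now let $h$ be a gadget of cost $K$ that separates at level $d$, and let $k$ be a median of $X$. Then $1\le k\le2K$. Lemma~\ref{Lem:Converse} and Theorem~\ref{Thm:Spread}(a) give $7/d+p\ge c/k$, so $K\ge c\min\{d,1/p\}$. The edge-isoperimetric inequality $I(h)\ge2p\log(1/p)$ (see~\cite{Harper}) gives $K\ge\frac12\log(1/p)$. This proves~(c).

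If $h$ is monotone, then Theorem~\ref{Thm:Spread}(b) applies, because $k\ge1$ and $p\le1/4$. It gives $7/d\ge c(1/k+p)$, and hence
\[
d\le C\min\{K,1/p\}.
\]
This proves~(d). It also proves the second half of~(a), since the standard gadget is monotone and has cost $O(\log(1/p))$.
\end{proof}

\subsection{Simulation of the Noise Operator}

\begin{proof}[Proof of Proposition~\ref{Prop:Noise}]
Let $H$ be any reduction, and let $h$ be its first coordinate. This is a Boolean function of mean $p$, and it is monotone if $H$ is. Take $f=u_{\{1\}}$ and $\rho^k=\theta=3/4$. For $t\ge0$ we have $|\theta^t-\theta|\ge\frac17\min\{1,|t-1|\}$, since $\theta^t$ is decreasing and its derivative is at most $-1/7$ on $[0,2]$. Therefore,
\[
\mathrm{err}_k(H)\ge\frac1{p(1-p)}\sum_{S\ne\emptyset}(\theta^{|S|/k}-\theta)^2\,\hat h(S)^2\ge\frac{\Delta_k(h)}{49p}.
\]
Both lower bounds now follow from Theorem~\ref{Thm:Spread}.

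For the upper bound, use the gadget $h$ of Proposition~\ref{Prop:Tribes}. For all $\lambda,t\ge0$,
\[
|e^{-\lambda t}-e^{-\lambda}|\le2\min\{1,|t-1|\}.
\]
Indeed, the left side is at most $1$, and for $t\ge1/2$ it is at most $\lambda e^{-\lambda/2}|t-1|\le|t-1|$. By Lemma~\ref{Lem:Comp} and~(\ref{Eq:LLN}),
\[
\big\|T_\rho(f\circ H)-(T_{\rho^k}f)\circ H\big\|_2^2=\sum_{d\ge1}W^{=d}(f)\,\E\big(\rho^{Z_d}-\rho^{kd}\big)^2\le8\delta_k(h)\|f\|_2^2 ,
\]
as required.
\end{proof}

\subsection{Monotone Functions under a Biased Measure}

\begin{proof}[Proof of Proposition~\ref{Prop:Biased}]
It suffices to show that whenever $0<\alpha\le1/2$,
\begin{equation}\label{Eq:Biased}
\Delta_k(f)\ge c\alpha^2-Cp\alpha .
\end{equation}
For a fixed $f$, both sides are continuous in $p$, and $\alpha$ increases with $p$. Approximating $p$ from below, we may assume that it is dyadic.

Let $\kappa=1/p$. Proposition~\ref{Prop:Tribes} gives a monotone gadget with $\delta_\kappa(h)\le Cp$. The function $g=f\circ H$ is monotone and has mean $\alpha$, so $\Delta_{k\kappa}(g)\ge c\alpha^2$ by Theorem~\ref{Thm:Spread}(b). For $t,v\ge0$,
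\[
\min\{1,(tv-1)^2\}\le2\min\{1,(t-1)^2\}+8\min\{1,(v-1)^2\}.
\]
This is clear if $t>2$ or $v>2$, and otherwise it follows from $tv-1=(t-1)+t(v-1)$. Apply it with $t=d/k$ and $v=Z_d/(\kappa d)$. By~(\ref{Eq:Comp}) and~(\ref{Eq:LLN}), we get $\Delta_{k\kappa}(g)\le2\Delta_k(f)+16\delta_\kappa(h)\alpha$, and~(\ref{Eq:Biased}) follows.
\end{proof}

The assumption $\alpha\ge Cp$ is optimal up to the constant, as a dictatorship has $\alpha=p$ and $\Delta_1=0$. With the standard gadget, the same argument would require $\alpha\ge C/\log(1/p)$.

\section{Discussion}\label{Sec:Disc}

The standard reduction originates in~\cite{BKKKL} and~\cite{FK}. Its effect on the Fourier-Walsh coefficients was computed by Keller~\cite{Keller}, and was used by Keller, Mossel and Schlank~\cite{KMS} to transfer the entropy/influence conjecture to biased measures. These papers analyze that one reduction, and do not ask what other reductions can achieve. A different way of passing to the uniform measure is by random restrictions~\cite{BOW,DFH}. It produces a distribution over functions, whose means generally differ from that of $f$, and so it lies outside our definition. A biased version of Bourgain's tail theorem, one of the goals mentioned in~\cite{Keller}, appears in the recent note of Filmus and Minzer~\cite{FM}.

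The nonconstant Boolean functions with $\Delta_k(f)=0$ are the perfect $2$-colorings of the cube, studied by Fon-Der-Flaass~\cite{FDF}. In such a coloring, every zero of $f$ has exactly $2\alpha k$ neighbors on which $f=1$, and so $k\ge1/(2\alpha)$. Theorem~\ref{Thm:Spread}(a) is a robust form of this observation. For bounded $k$, functions with a very small spread are covered by the structure theorems of Friedgut, Kalai and Naor~\cite{FKN}, of Kindler and Safra~\cite{KS} and, for small $p$, of Dinur, Filmus and Harsha~\cite{DFH}. The error that these theorems tolerate tends to zero as the degree grows, whereas the term $c\alpha^2$ in Theorem~\ref{Thm:Spread}(b) does not depend on $k$.

For monotone functions, the results of Bshouty and Tamon~\cite{BT} and of Mossel and O'Donnell~\cite{MO} determine how high the spectrum can lie; see Kalai's survey~\cite{Kalai} for related questions on its shape. We know of no earlier bound showing that its width must be proportional to its location. The reverse Poincar\'e inequality behind Lemma~\ref{Lem:RP} is a standard semigroup tool (see~\cite{BGL} for the diffusion setting). The new ingredient is its use, through the dichotomy~(\ref{Eq:Dich}), to count triples of sharp edges.

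\medskip

Theorem~\ref{Thm:Sep} concerns comparisons that distinguish consecutive levels, and it does not exclude coarser ones. Indeed, by~(\ref{Eq:LLN}), for small $p$ the standard reduction sends most of the weight of any level $d\ge1$ to levels within a constant factor of $d\log(1/p)$.

\medskip

We close with two questions. First, Proposition~\ref{Prop:Noise} covers all reductions, but Theorem~\ref{Thm:Sep} covers only coordinatewise ones. Can a monotone reduction whose coordinates share input bits separate at levels $d\gg1/p$? Second, Theorem~\ref{Thm:Spread}(b) shows that a single high level cannot carry almost all the variance of a balanced monotone function. Does $W^{=k}(f)$ tend to zero as $k\to\infty$, uniformly over all monotone Boolean functions on the uniform cube?

\end{document}
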